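# An Iterated-Logarithm Law for the Optimal Learning Rate of Deep Linear Networks under μP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the loss-minimizing learning rate of a linear multi-layer perceptron (MLP) under μP depends on the depth $L$. After one gradient step it is known to be proportional to $1/L$. We prove that after $t\ge2$ steps, the best learning rate below the divergence threshold is asymptotic to $c_tL^{-3/2}\log\cdots\log L$, with $t-1$ logarithms and an explicit constant $c_t$. The law holds at infinite width and at every width $n\ge L^{1+\gamma}$, and it yields learning rate transfer across widths at diverging depth. We also show that the limiting loss can have several global minimizers, and that at learning rate of order $L^{-3/2}$ the initial plateau lasts $\log^*L+O(1)$ steps.

| Steps | Optimal learning rate as $L\to\infty$ |
|---|---|
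| 1 (known [1]) | $\tau L^{-1}$ |
| 2 | $\frac{1}{2\beta\lVert g\rVert}L^{-3/2}\log L$ |
| 3 | $\frac{2}{\beta\lVert g\rVert}L^{-3/2}\log\log L$ |
| 4 | $\frac{2}{\beta\lVert g\rVert}L^{-3/2}\log\log\log L$ |

*Table 1: Each further step adds a logarithm. The quantities $\tau$ and $g$ depend on the data, and $\beta\approx1.069$ is universal.*

## 1 Introduction

When a network is made wider or deeper, its learning rate (LR) has to be adjusted. For width, the Maximal Update Parametrization (μP) is designed so that a tuned LR can be reused [2, 3]. Hayou [1] proved this for linear MLPs of fixed depth: the LR that minimizes the loss after $t$ steps has a positive infinite-width limit, provided the limiting loss has a unique minimizer.

That limit still depends on the depth $L$. At $t=1$ it is proportional to $1/L$, and [1] uses this formula to interpret the decrease with depth seen in longer runs. A different exponent comes from Jelassi et al. [4], who show that one step moves the features by order one when the LR has order $L^{-3/2}$. At that rate, however, the initial decrease of the loss vanishes with depth [5]. Which of these two laws describes the LR that minimizes the loss after several steps?

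We show that neither does, and that every number of steps has its own law (Table 1). The reason is that the output of a deep network grows like a tower of exponentials, gaining one level per step. The optimal LR is the one at which the output reaches the size of the labels exactly at the last step. Our proof rests on a basis in which the infinite-width weights have nonnegative entries. In this basis a gradient step becomes a positive linear recursion over the layers, whose growth we can bound from both sides.

Section 2 gives the definitions. Section 3 treats two steps and Section 4 any number of steps. Section 5 covers larger learning rates and growing horizons. The proofs are in the appendices.

### 1.1 Related work

**Transfer across width.** Ghosh et al. [6] relate the usefulness of transfer to convergence rates. Wen et al. [7] prove $n^{-1/2}$ rates for polynomial networks at fixed depth and horizon. Growing horizons are treated for shallow linear models in [7, 8], and Pang et al. [9] compute two-step losses for two and three layers. The depth is fixed in all of these results.

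**Depth scaling.** Saxe et al. [10] obtain a $1/L$ step size from the Hessian along decoupled trajectories. The exponent $3/2$ of [4] was extended to other architectures by Wu et al. [11]. Chizat and Netrapalli [5] explain it by an angle whose cosine has order $L^{-1/2}$, and propose a rescaled output layer. These works select the LR by a stability or one-step criterion, whereas we minimize the loss after several finite steps. Residual networks with scaled branches behave differently and have nondegenerate depth limits [12, 13].

**Wide linear networks.** Infinite-width training of deep linear networks is described in [14, 15]. Our operator model is Voiculescu's [16], and is a form of the limit in [14]. Expansions in the ratio $L/n$ by path counting appear in [17]. The square-root growth of the norm of a product of circular operators is also known [18]; we include a short proof.

## 2 Setup and Definitions

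We use the model of [1],
$$f(x)=V^\top W_L\cdots W_1W_0x,\qquad x\in\mathbb R^d .$$
The width is $n$. The entries of $W_0$, of $W_1,\dots,W_L$, and of $V$ are independent centered Gaussians with variances $1/d$, $1/n$ and $1/n^2$ respectively. The matrices $W_1,\dots,W_L$ are trained by gradient descent with LR $\eta$ on $\frac1{2m}\sum_{i=1}^m(f(x_i)-y_i)^2$. The dataset is fixed. As in [1], we assume $Ky\ne0$, where $K_{ij}=\langle x_i,x_j\rangle/d$.

Put $X=\sqrt{d/n}\,W_0$ and $v=\sqrt n\,V$. For $0\le k\le\ell\le L$, define
$$J_{\ell,k}=W_\ell\cdots W_{k+1},\qquad A_\ell=J_{\ell,0}X,\qquad b_\ell=J_{L,\ell}^\top v,\qquad w=A_L^\top v .$$
Then $f(x)=\langle w,x\rangle/\sqrt d$, and the loss equals
$$\mathcal R(w)=\mathcal L_0-\langle g,w\rangle+\tfrac12\langle w,\Sigma w\rangle ,$$
where $\mathcal L_0=\|y\|^2/(2m)$, $g=\frac1{m\sqrt d}\sum_iy_ix_i$ and $\Sigma=\frac1{md}\sum_ix_ix_i^\top$. Gradient descent reads
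$$W_\ell^{(s+1)}=W_\ell^{(s)}+b_\ell^{(s)}\big(A^{(s)}_{\ell-1}\xi_s\big)^\top,\qquad \xi_s=\eta\,(g-\Sigma w_s).\tag{1}$$
We write $\mathcal L^{(t)}_n(\eta)=\mathcal R(w_t)$. The value $n=\infty$ denotes the infinite-width limit at fixed depth.

The data enter our laws through
$$\|g\|^2=\frac{y^\top Ky}{m^2},\qquad \tau=\frac{\|g\|^2}{\langle g,\Sigma g\rangle}=m\frac{y^\top Ky}{\|Ky\|^2},\qquad \mathcal L_*=\mathcal L_0-\frac{\tau\|g\|^2}2 .$$
At infinite width, the one-step optimum is $\bar\eta_1=\tau/L$, with loss $\mathcal L_*$ [1].

### 2.1 What is the optimal LR at large depth?

In [1] the LR is optimized over a fixed compact interval. When the depth varies, the scale of that interval is part of the question. We therefore increase the LR until training breaks down, and keep the best value found.

**Definition 1 (Optimal LR).** Fix any $B>\mathcal L_0$, and let $\eta_B=\inf\{\eta\ge0:\mathcal L_n^{(t)}(\eta)>B\}$. An optimal LR $\eta_n^{(t)}$ is any minimizer of $\mathcal L_n^{(t)}$ on $[0,\eta_B]$.

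Our asymptotics do not depend on $B$. Theorem 3 gives a class of datasets for which they also describe the smallest global minimizer.

**Definition 2 (Critical scale).** Let $L\to\infty$ with $n=n(L)$. A deterministic sequence $\bar\eta=\bar\eta(L)$ is *critical for step $t$* if, for all $\varepsilon\in(0,1)$ and $R>1+\varepsilon$, the following limits hold in probability.

1. $\mathcal L_n^{(t)}\to\mathcal L_0$ uniformly on $[0,(1-\varepsilon)\bar\eta]$.
2. $\mathcal L_n^{(t)}\to\infty$ uniformly on $[(1+\varepsilon)\bar\eta,R\bar\eta]$.
3. $\eta_n^{(t)}/\bar\eta\to1$ and $\mathcal L_n^{(t)}(\eta_n^{(t)})\to\mathcal L_*$. The same holds for any minimizer on $[0,R\bar\eta]$.

**Notation.** A width sequence is *admissible* if $L^{1+\gamma}\le n\le\infty$ for some fixed $\gamma\in(0,1]$. We write $\log^{\circ k}$ and $\exp^{\circ k}$ for $k$-fold iterates, and $\log^*L$ for the least $k$ with $\log^{\circ k}L\le1$. We rotate the inputs so that $g=\|g\|e_1$, and set
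$$\theta=\eta\|g\|,\qquad \sigma=\theta L^{3/2}.$$
The positive constants $c,C$ may change from line to line.

## 3 Depth Dependence: Sharp Asymptotics at $t=2$

**Intuitive analysis.** While the output is small, $\xi_s$ is close to $\theta e_1$. We call the infinite-width recursion (1) with $\xi_s\equiv\theta e_1$ the *frozen dynamics*. Its predictor has the form $F_s(\theta)e_1$, and we put $H_s=\sqrt L\,F_s$. The loss changes by order one when $H_s$ has order $\sqrt L$.

At the first step, the updates of different layers do not interact, and $H_1=\sigma$. This is the origin of the $1/L$ law. At the second step, the update of each layer is amplified by the updates of all later layers. The amplification compounds along the network, at a rate that depends on the relative depth $x=\ell/L$. That rate is $\sigma\nu(x)$, where
$$\nu(x)=\sqrt{\frac{1+\sqrt{1+4x(1-x)}}2},\qquad \psi(x)=\int_0^x\nu,\qquad \beta=\psi(1)\approx1.069 .$$

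**Results.** The first lemma makes this precise.

**Lemma 1 (Two steps).** *Let $\alpha_\ell=1+\theta^2\sum_{q=1}^\ell q^2$. Then $F_2=\theta L+\theta\sum_{j=1}^L\alpha_{L-j}u_j$, where*
$$u_j=\alpha_{j-1}+\sum_{1\le k<j}\Gamma_{jk}u_k,\qquad \Gamma_{jk}=\theta^2L(j-k)+\theta^4\!\!\sum_{k\le p<q<j}\!\!(q-p)\,q\,(L-p).$$
*If $\sigma\to\infty$ and $\sigma/L\to0$, then $\log u_j=\sigma\psi(j/L)+o(\sigma)$ uniformly in $j$, and $H_2=e^{(\beta+o(1))\sigma}$.*

Solving $e^{\beta\sigma}=\sqrt L$ gives the critical scale.

> **Theorem 1 (Optimal LR at $t=2$).** At every admissible width, the following sequence is critical for step 2:
> $$\bar\eta_2=\frac{\log L}{2\beta\|g\|\,L^{3/2}} .$$

A second step thus lowers the optimal LR by a factor of order $\sqrt L/\log L$. Lemma 1 is proved in Appendix A. Theorem 1 is proved together with Theorem 2 in Appendix B.

## 4 Depth Dependence at any Step

### 4.1 What changes at $t\ge3$

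Closed formulas become unwieldy after two steps, but one inequality persists: the coupling between two layers is at least the step size times their distance times the current output. It implies that $H_{s+1}$ is at least exponential in $\sqrt{\sigma H_s}$. At the third step we prove a matching upper bound. After that, crude bounds suffice, because their errors disappear under the additional logarithms.

**Lemma 2 (Tower growth).** *Fix $t\ge3$. If $\sigma\to\infty$ and $\sigma/L\to0$, then*
$$\min\Big\{L,\ \exp^{\circ(t-1)}\big((\tfrac\beta2-o(1))\sigma\big)\Big\}\le H_t\le\exp^{\circ(t-1)}\big((\tfrac\beta2+o(1))\sigma\big).$$

> **Theorem 2 (Optimal LR at step $t$).** Fix $t\ge3$. At every admissible width, the following sequence is critical for step $t$:
> $$\bar\eta_t=\frac{2\,\log^{\circ(t-1)}L}{\beta\|g\|\,L^{3/2}} .$$

### 4.2 Finite width

To prove the theorems, we must pass from the frozen dynamics to the actual network. The last step amplifies the output by a power of $L$, so it could also amplify finite-width errors. Positivity shows that the *relative* error stays small.

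**Lemma 3.** *Fix $t\ge2$ and $R>1$. At every admissible width,*
$$\sup_{0\le\eta\le R\bar\eta_t}\frac{\|w_t-F_te_1\|}{1+F_t}\to0\quad\text{in probability}.$$

The window of useful learning rates around $\bar\eta_t$ has vanishing relative width. Convergence of the ratio of two optimal LRs would therefore not be enough for transfer. Lemma 3 gives the stronger statement that is needed.

**Corollary 1 (Width transfer at diverging depth).** *For $t\ge2$ and any two admissible width sequences $n,n'$, we have $\mathcal L^{(t)}_{n'}(\eta_n^{(t)})-\mathcal L^{(t)}_{n'}(\eta_{n'}^{(t)})\to0$ in probability.*

## 5 Additional Results

This section concerns infinite width. The critical scales satisfy $\bar\eta_1\gg\bar\eta_2\gg\bar\eta_3\gg\cdots$, and we first describe what happens at and between them.

> **Theorem 3.** Fix $t\ge2$ and $\varepsilon\in(0,1)$, and let $L\to\infty$.
>
> 1. $\mathcal L^{(t)}_\infty\to\infty$ uniformly on $[(1+\varepsilon)\bar\eta_t,(1-\varepsilon)\bar\eta_{t-1}]$.
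> 2. Suppose that $g$ is an eigenvector of $\Sigma$. Then, for each $s\in\{1,\dots,t\}$, the loss $\mathcal L_\infty^{(t)}$ has a global minimizer on $[0,\infty)$ that is asymptotic to $\bar\eta_s$. Its smallest global minimizer is asymptotic to $\bar\eta_t$.

**Uniqueness.** Part 2 applies to a single sample, to $d=1$, and to whitened inputs. In these cases the unique-minimizer hypothesis of [1, Theorem 3] fails for every $t\ge2$ once $L$ is large.

**Power laws.** Take $\eta=cL^{-a}$. If $a\ge3/2$, the loss tends to $\mathcal L_0$ after any fixed number of steps. If $1<a<3/2$, the loss diverges at the second step. It also diverges at the second step for $\eta=c\bar\eta_1$ with any fixed $c\in(0,1)$.

**Growing horizons.** At the rate $L^{-3/2}$ of [4], the number of steps needed to move the output is unbounded, but it grows very slowly.

> **Theorem 4 (Length of the plateau).** Fix $0<\delta\le\|g\|/(4\|\Sigma\|)$, and let $T=\min\{s:\|w_s\|>\delta\}$. There are absolute constants $c,C>0$ such that, for all sufficiently large $L$ and all $\sigma\in(0,1]$,
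> $$\log^*L+\frac c\sigma-C\ \le\ T\ \le\ \log^*L+\frac C\sigma .$$

## 6 Discussion and Limitations

The $1/L$ law is specific to the first step. For every fixed $t\ge2$ the depth exponent is $3/2$, with an unbounded correction that depends on $t$. At its optimal LR, a very deep network makes all of its progress in the last step, and reaches the loss of one exact line search.

The results are asymptotic. Iterated logarithms are nearly constant at practical depths, so our constants should not be read as a tuning rule. For general data we do not locate the global minimizer beyond the first divergence. Theorem 4 says nothing about convergence after the plateau. Finally, the proofs use linear activations, plain gradient descent and fixed outer layers.

## References

[1] S. Hayou. A proof of learning rate transfer under μP. AISTATS 2026. arXiv:2511.01734.

[2] G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML 2021.

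[3] G. Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.

[4] S. Jelassi, B. Hanin, Z. Ji, S. Reddi, S. Bhojanapalli, S. Kumar. Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810.

[5] L. Chizat, P. Netrapalli. The feature speed formula: a flexible approach to scale hyper-parameters of deep neural networks. NeurIPS 2024.

[6] N. Ghosh, D. Wu, A. Bietti. Understanding the mechanisms of fast hyperparameter transfer. arXiv:2512.22768.

[7] G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[8] M. Sakai, M. Imaizumi. Fast learning rate transfer in shallow linear networks at growing training horizons. arXiv:2609.35029.

[9] T. Pang et al. Balancing learning rates across layers: exact two-step dynamics and optimal scaling in linear neural networks. arXiv:2606.00340.

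[10] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR 2014.

[11] S. Wu et al. Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494.

[12] G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: Feature learning in infinite-depth neural networks. ICLR 2024.

[13] R. Zhang, S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.

[14] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. arXiv:2211.16980.

[15] B. Bordelon, C. Pehlevan. Deep linear network training dynamics from random initialization: data, width, depth, and hyperparameter transfer. ICML 2025.

[16] D. Voiculescu. Limit laws for random matrices and free products. Invent. Math. 104, 1991. See also D. Voiculescu, K. Dykema, A. Nica, *Free Random Variables*, AMS, 1992.

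[17] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys. 376, 2020.

[18] T. Kemp, R. Speicher. Strong Haagerup inequalities for free R-diagonal elements. J. Funct. Anal. 251, 2007.

## A Proofs for Section 3

### A.1 The infinite-width network

Let $\mathcal F$ be the real Hilbert space whose orthonormal basis consists of the finite words in the letters $\uparrow_1,\downarrow_1,\dots,\uparrow_L,\downarrow_L$, including the empty word $\emptyset$. On $\mathcal F\otimes\mathbb R^{d+1}$, let $U_\ell$ and $D_\ell$ prepend $\uparrow_\ell$ and $\downarrow_\ell$. These operators are isometries with mutually orthogonal ranges. Set
$$W_\ell^{(0)}=U_\ell+D_\ell^\top,\qquad Xe_i=\emptyset\otimes e_i,\qquad v=\emptyset\otimes e_{d+1}.$$
Running (1) from this initialization gives the infinite-width limit of $w_t$ (see Appendix D).

In the frozen dynamics, put $a_\ell=A_\ell e_1$. The update of $W_\ell$ is then $\theta b_\ell a_{\ell-1}^\top$. The vectors $a_\ell,b_\ell$ stay in $\mathcal H=\mathcal F\otimes\operatorname{span}(e_1,e_{d+1})$, while $A_\ell e_i$ stays in $\mathcal F\otimes e_i$ for $2\le i\le d$. Hence $w_s=F_se_1$, with $F_s=\langle a^{(s)}_\ell,b^{(s)}_\ell\rangle$ for every $\ell$.

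Let $\Pi$ be the orthogonal projection onto the span of $\emptyset\otimes e_1$ and the basis vectors whose word starts with an up letter. The frozen dynamics is invariant under the *reflection* $\uparrow_\ell\leftrightarrow\downarrow_{L+1-\ell}$, $e_1\leftrightarrow e_{d+1}$. This reflection exchanges $W_\ell$ with $W_{L+1-\ell}^\top$, $a_\ell$ with $b_{L-\ell}$, and, on $\mathcal H$, $\Pi$ with $I-\Pi$.

A ring denotes a value at initialization. Write $U_{\ell,k}=U_\ell\cdots U_{k+1}$ and $D_{k,\ell}=D_{k+1}\cdots D_\ell$. Since $D_i^\top U_j=0$,
$$\mathring J_{\ell,k}=\sum_{j=k}^\ell U_{\ell,j}D_{k,j}^\top,\qquad \mathring a_\ell=U_{\ell,0}Xe_1,\qquad \mathring b_\ell=D_{\ell,L}v.\tag{2}$$

Insert $(I-\Pi)+\Pi$ in the middle of each summand. The contractions $U_{\ell,j}(I-\Pi)D_{k,j}^\top$ have orthogonal ranges, since they produce words with exactly $\ell-j$ leading up letters. The transposes of the remaining terms also have orthogonal ranges, by counting leading down letters. Therefore
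$$\|\mathring J_{\ell,k}\|\le2\sqrt{\ell-k+1}.\tag{3}$$

### A.2 One gradient step

A superscript $+$ denotes the next step. For any width and any $\xi$, define the strictly lower triangular $L\times L$ matrix
$$\Gamma_{jk}=\langle A_{j-1}\xi,J_{j-1,k}b_k\rangle\qquad(k<j).$$
Expand the product of the updated matrices, and group the terms by the first and last updates they contain. This gives
$$J^+_{\ell,k}=J_{\ell,k}+\sum_{k<i\le j\le\ell}\big[(I-\Gamma)^{-1}\big]_{ji}\,J_{\ell,j}b_j\,(A_{i-1}\xi)^\top J_{i-1,k}.\tag{4}$$

In the frozen dynamics, set
$$G_{\ell,k}=\langle a_\ell,J_{\ell,k}b_k\rangle,\quad \mathbf a_j=\|a_{j-1}\|^2,\quad \mathbf b_j=\|b_j\|^2,\quad u=(I-\Gamma)^{-1}\mathbf a .$$
Then $\Gamma_{jk}=\theta G_{j-1,k}$, and (4) gives
$$a_\ell^+=a_\ell+\theta\sum_{j\le\ell}u_jJ_{\ell,j}b_j,\qquad F^+=F+\theta\,\mathbf b^\top u.\tag{5}$$
At step $s$, let $r_s$ be the largest row sum of $(I-\Gamma)^{-1}$. Let $N_s$ be the maximum of $H_s$ and of all $\|a_\ell\|$, $\|b_\ell\|$ and $\|J_{\ell,k}\|/\sqrt L$.

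**Lemma 4.** *The frozen dynamics has the following properties at every step $s$.*

*(a) We have $\mathbf a_j,\mathbf b_j\ge1$ and $G_{\ell,k}\ge(\ell-k+1)F_s\ge0$. Both $\mathbf a_j$ and $\Gamma_{jk}$ are nondecreasing in $j$. The output $F_s(\theta)$ is nondecreasing in $s$ and in $\theta$.*

*(b) There is an absolute constant $x_0$ such that $H_{s+1}\ge\sigma e^{x/3}$ whenever $x_0\le x\le\min(\sqrt{\sigma H_s},L)$.*

*(c) We have $N_0\le3$, $\ N_{s+1}\le N_s+\sigma N_s^4r_s$, and $r_s\le\exp(\sigma N_s^3)$.*

*Proof.* (a) In the word basis, all weights and updates have entries that are polynomials in $\theta$ with nonnegative coefficients. In particular, $W_\ell\ge U_\ell+D_\ell^\top$ entrywise. It follows that
$$a_\ell\ge U_\ell a_{\ell-1},\qquad b_{\ell-1}\ge D_\ell b_\ell,\qquad W_{\ell+1}^\top a_{\ell+1}\ge a_\ell .$$
These facts give the norm bounds and all the monotonicity statements. By (2),
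$$G_{\ell,k}\ge\sum_{j=k}^\ell\langle U_{\ell,j}^\top a_\ell,D_{k,j}^\top b_k\rangle\ge\sum_{j=k}^\ell\langle a_j,b_j\rangle=(\ell-k+1)F_s .$$

(b) By (a) and (5), for every $p\ge0$,
$$F_{s+1}\ge\theta(\theta F_s)^p\sum_{1\le j_0<\dots<j_p\le L}\ \prod_{i=1}^p(j_i-j_{i-1})=\theta(\theta F_s)^p\binom{L+p}{2p+1}.$$
Indeed, the sum is the coefficient of $z^L$ in $z^{p+1}(1-z)^{-2p-2}$. Let $2p+1$ be the largest odd integer not exceeding $x/e$. The binomial coefficient is at least $(L/(2p+1))^{2p+1}$, and $\theta F_s\ge x^2/L^2$. Hence, for large $x$,
$$H_{s+1}\ge\frac\sigma x\Big(\frac x{2p+1}\Big)^{2p+1}\ge\frac\sigma xe^{x/e-2}\ge\sigma e^{x/3}.$$

(c) The bound on $N_0$ follows from (3). The coefficients $[(I-\Gamma)^{-1}]_{ji}$ in (4) are nonnegative and sum to at most $Lr_s$. So the increments of $J_{\ell,k}$, of $a_\ell$ or $b_\ell$, and of $F$ have norms at most $\theta Lr_sN_s^4$ times $L$, $\sqrt L$ and $1$ respectively. This is the stated recursion. Finally, $\Gamma_{jk}\le\sigma N_s^3/L$, so $r_s\le(1+\sigma N_s^3/L)^L$. ∎

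### A.3 Proof of Lemma 1

**The formula.** At step 0 we have $\Gamma=0$. By (2),
$$\mathring J_{\ell,k}\mathring b_k=\sum_{q=k}^\ell U_{\ell,q}\mathring b_q,\qquad \mathring J_{\ell,k}^\top\mathring a_\ell=\sum_{p=k}^\ell D_{k,p}\mathring a_p .$$
The summands are distinct basis vectors, lying in $\mathcal F\otimes e_{d+1}$ and $\mathcal F\otimes e_1$ respectively. Identity (4) now gives
$$\begin{gathered}J^{(1)}_{\ell,k}=\mathring J_{\ell,k}+\theta\sum_{k\le p<q\le\ell}(q-p)\,(U_{\ell,q}\mathring b_q)(D_{k,p}\mathring a_p)^\top,\\ a_\ell^{(1)}=\mathring a_\ell+\theta\sum_{q\le\ell}q\,U_{\ell,q}\mathring b_q,\qquad b_k^{(1)}=\mathring b_k+\theta\sum_{p\ge k}(L-p)D_{k,p}\mathring a_p.\end{gathered}\tag{6}$$
Taking inner products, we find $F_1=\theta L$, $\|a_\ell^{(1)}\|^2=\alpha_\ell$, $\|b_k^{(1)}\|^2=\alpha_{L-k}$, and
$$G^{(1)}_{\ell,k}=\theta\sum_{p=k}^\ell(L-p)+\theta\sum_{q=k}^\ell q+\theta^3\sum_{k\le p<q\le\ell}(q-p)q(L-p).$$
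The first two terms add up to $\theta L(\ell-k+1)$. The formula follows from (5).

**The asymptotics.** Put $h=\sigma/L$ and $x=j/L$. The sum of $q-p$ over $j-i\le p<q<j$ is $(i^3-i)/6$. Hence
$$\Gamma_{j,j-i}=h^2i+h^4\,\frac{i^3-i}6\,\chi,\qquad \chi\in[0,1],\quad|\chi-x(1-x)|\le 2i/L .$$
For fixed $\lambda>0$, define
$$S_j=\sum_{k<j}\Gamma_{jk}\,e^{-\lambda\sigma(\psi(j/L)-\psi(k/L))}.$$
Write $z=hi$. The function $\nu$ is Lipschitz and takes values in $[1,2]$. So $\sigma(\psi(x)-\psi(x-i/L))$ is at least $z$ and equals $\nu(x)z+O(z^2/\sigma)$. Thus $S_j$ is a Riemann sum of mesh $h\to0$, whose terms are dominated by $h(z+z^3)e^{-\lambda z}$. Uniformly in $j$,
$$S_j=\int_0^{\sigma x}\Big(z+x(1-x)\frac{z^3}6\Big)e^{-\lambda\nu(x)z}\,dz+o(1).$$
The integral over $[0,\infty)$ equals $(\lambda\nu)^{-2}+x(1-x)(\lambda\nu)^{-4}$. By the definition of $\nu$, this is $1$ at $\lambda=1$. It is therefore at most $\lambda^{-2}$ for $\lambda>1$, and at least $\lambda^{-2}$ for $\lambda<1$.

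If $\lambda>1$, then eventually $S_j\le1/\lambda$ for all $j$. Since $\alpha_\ell\le1+\sigma^2$, induction on $j$ gives
$$u_j\le\frac{1+\sigma^2}{1-1/\lambda}\,e^{\lambda\sigma\psi(j/L)}.$$

If $\lambda<1$, there is a constant $z_0$ such that eventually $S_j\ge1$ whenever $hj\ge z_0$. Induction gives $u_j\ge e^{-2z_0}e^{\lambda\sigma\psi(j/L)}$, where the indices with $hj<z_0$ are covered by $u_j\ge1$.

Letting $\lambda\to1$ proves the estimate for $u_j$. The estimate for $H_2=\sigma+\frac\sigma L\sum_j\alpha_{L-j}u_j$ follows. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 2

For $k\ge2$, a fixed positive power of $\exp^{\circ k}((\beta/2+o(1))\sigma)$ is again of this form. We use this in both directions.

**Lower bound.** If $H_s\ge L$, the same holds at all later steps. Otherwise, for $s\ge2$, Lemma 4(b) gives $H_{s+1}\ge\exp(\sqrt{H_s}/3)$. The bound follows by induction from $H_2=e^{(\beta+o(1))\sigma}$.

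**Upper bound.** All $o(\sigma)$ terms below are uniform in the layer indices. Since $r_0=1$, we have $N_1\le3+81\sigma$. Let $u$ be as in Lemma 1. Then $r_1\le\max_ju_j$, so $N_2\le e^{\beta\sigma+o(\sigma)}$. By (5), $\|a_\ell^{(2)}\|\le N_1+\sigma N_1^2\max_{j\le\ell}u_j$. Using the reflection and $\nu(1-x)=\nu(x)$, we obtain
$$\|a^{(2)}_\ell\|\le e^{\sigma\psi(\ell/L)+o(\sigma)},\qquad\|b^{(2)}_k\|\le e^{\sigma(\beta-\psi(k/L))+o(\sigma)}.\tag{7}$$

*Step 1: a gain of $L^{-1/2}$.* Fix $j\le\ell$ and let $Z=(I-\Pi)U_{\ell,j}^\top$. Then $Z\mathring a_\ell=0$. If $\Pi z=0$, then $ZU_{\ell,q}z$ equals $z$ for $q=j$ and vanishes otherwise. By (6), $\|Za_\ell^{(1)}\|=\theta j$.

Formula (6) also gives $D_{i,q}^\top b_i^{(1)}=b_q^{(1)}$, and hence
$$J^{(1)}_{\ell,i}b^{(1)}_i=\sum_{q=i}^\ell U_{\ell,q}\big(b_q^{(1)}+c_{iq}\mathring b_q\big),\qquad c_{iq}=\theta^2\sum_{i\le p<q}(q-p)(L-p)\le\sigma^2 .$$
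We have $\Pi b_q^{(1)}=\theta(L-q)\mathring a_q$, and $ZU_{\ell,q}$ annihilates this vector. So only the term $q=j$ survives $Z$, and $\|ZJ^{(1)}_{\ell,i}b^{(1)}_i\|\le N_1+\sigma^2$. By (5) and the reflection, for $k\le j\le\ell$,
$$\|(I-\Pi)U_{\ell,j}^\top a_\ell^{(2)}\|\le\frac{e^{\sigma\psi(\ell/L)+o(\sigma)}}{\sqrt L},\qquad\|\Pi D_{k,j}^\top b_k^{(2)}\|\le\frac{e^{\sigma(\beta-\psi(k/L))+o(\sigma)}}{\sqrt L}.\tag{8}$$

*Step 2: the coupling after two steps.* Let $i=\ell-k$. Expand $\mathring J_{\ell,k}$ by (2), and split each inner product as $\langle z,z'\rangle=\langle(I-\Pi)z,z'\rangle+\langle z,\Pi z'\rangle$. By (7) and (8),
$$\langle a_\ell^{(2)},\mathring J_{\ell,k}b_k^{(2)}\rangle\le\frac{i+1}{\sqrt L}\,e^{\beta\sigma+2\sigma i/L+o(\sigma)}.$$
Next, $\|W_j^{(2)}-W_j^{(0)}\|\le\kappa:=\theta(1+N_1^2)\le C\sigma^3L^{-3/2}$. Expanding around the initial weights and using (3), we get, for large $\sigma$,
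$$\|J^{(2)}_{\ell,k}-\mathring J_{\ell,k}\|\le\sum_{p\ge1}\frac{(i\kappa)^p}{p!}\big(2\sqrt{i+1}\big)^{p+1}\le\sigma^4\,\frac{i+1}{\sqrt L}\,e^{\sigma^4i/L}.$$
Combining the last two bounds with (7) gives
$$\Gamma^{(2)}_{j,j-i}\le\Lambda^2\,\frac i{L^2}\,e^{2\sigma^4i/L},\qquad\Lambda=e^{\beta\sigma/2+o(\sigma)}.$$

*Step 3: conclusion.* Put $\lambda=2\sigma^4+2\Lambda$. Since $\sum_{i\ge1}ie^{-ai}\le a^{-2}$ for $a>0$, we have $\sum_i\Gamma^{(2)}_{j,j-i}e^{-\lambda i/L}\le1/4$. By induction on $j$, the $j$th row sum of $(I-\Gamma^{(2)})^{-1}$ is at most $2e^{\lambda j/L}$. Thus $r_2\le2e^\lambda$, and Lemma 4(c) gives
$$N_3\le\exp^{\circ2}\big((\beta/2+o(1))\sigma\big).$$
For later steps, if $N_s\le M$ and $M/\sigma\to\infty$, then Lemma 4(c) gives $N_{s+1}\le\exp(M^4)$. Induction and $H_t\le N_t$ finish the proof. ∎

### B.2 Proof of Lemma 3

We compare the normalized moments (Appendix D) of the actual network with those of the frozen dynamics. Let $\delta_L=L^{-\gamma/4}$. By Lemma 6, with probability tending to one, their initial values differ by at most $\delta_L$ on all walks with at most $2t$ turns and coordinate vectors at the ends. The frozen initial values are bounded. We work on this event, and every estimate is uniform in $\eta\le R\bar\eta_t$.

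Put $\bar\sigma=R\|g\|L^{3/2}\bar\eta_t$, which has order $\log^{\circ(t-1)}L$. For $s\ge1$, write $E_s$ for any quantity bounded by $\exp^{\circ(s-1)}(\bar\sigma^C)$ for some constant $C$. This class is closed under sums and products, and $e^{E_s}$ is of class $E_{s+1}$. For fixed $k\ge1$ we have
$$\exp^{\circ k}\big(o(\log^{\circ k}L)\big)=L^{o(1)}.\tag{9}$$
Hence $E_{t-1}=L^{o(1)}$. This follows from (9) for $t\ge3$ and is immediate for $t=2$.

**The first $t-1$ steps.** We claim that at step $s\in\{1,\dots,t-1\}$, normalized moments with at most $2(t-s)$ turns and unit end vectors are bounded by $E_s$ in both systems, and differ by at most $\delta_LE_s$.

Consider a walk with $\rho$ turns. Let $M\ge1$ bound all the step-$s$ factors in Lemma 5, in both systems, and let $\Delta$ bound their differences. By that lemma, the moment at step $s+1$ is bounded by $Me^{(\rho+1)M}$. Its two values differ by at most
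$$\sum_{p\ge0}\frac{(\rho+1)^p}{p!}(p+1)M^p\Delta\le\Delta e^{2(\rho+1)M}.$$

Suppose the claim holds at some step $s\ge1$. The coordinates of $w_s$ are moments with no turn, so $\|w_s\|\le L^{-1/2}E_s$. The end vector $L^{3/2}\xi_s=\sigma(e_1-\Sigma w_s/\|g\|)$ therefore differs from $\sigma e_1$ by at most $\delta_LE_s$. We may take $M=E_s$ and $\Delta=\delta_LE_s$, which proves the claim at step $s+1$.

For the first step, take $M=C\bar\sigma^2$ and $\Delta=C\bar\sigma^2\delta_L\le1$. The walk has $\rho+1$ monotone runs. So with $p$ cuts, at least $p-\rho-1$ pieces lie between two cuts in the same run. Such a piece joins $-1$ to $L+1$. Its initial normalized moment is zero in the frozen system, and at most $\Delta$ in absolute value in the actual one. The terms with $p>\rho+1$ therefore vanish in the frozen system and total at most $\Delta M^{\rho+2}e^{\rho+1}$ in the actual one. The other terms have a bounded number of factors. This proves the claim at step 1.

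**The last step.** Let $\mathbf a,\mathbf b,\Gamma$ be the frozen quantities at step $t-1$, and set
$$\Phi(z)=\mathbf b^\top(I-z\Gamma)^{-1}\mathbf a .$$
Then $F_t-F_{t-1}=\theta\Phi(1)$. Fix a unit vector $\zeta$. For the actual network, (4) gives
$$\langle w_t-w_{t-1},\zeta\rangle=\theta\,\tilde{\mathbf b}^\top(I-\tilde\Gamma)^{-1}\tilde{\mathbf a},$$
where $\tilde{\mathbf b}_j=\|b_j\|^2$ and $\tilde{\mathbf a}_j=\langle A_{j-1}\xi_{t-1}/\theta,A_{j-1}\zeta\rangle$.

These two vectors consist of moments with one turn. The entries of $\tilde\Gamma$ are moments with at most two turns. Let $Q_{jk}=L^{-1}\mathbf 1_{k<j}$. By the claim and $\mathbf a_j,\mathbf b_j\ge1$, there is $\epsilon=L^{-\gamma/4+o(1)}$ such that, entrywise,
$$|\tilde{\mathbf a}-\zeta_1\mathbf a|\le\epsilon\mathbf a,\qquad|\tilde{\mathbf b}-\mathbf b|\le\epsilon\mathbf b,\qquad|\tilde\Gamma-\Gamma|\le\epsilon Q .$$
Expand the finite Neumann series, and bound each term that contains an error. This gives
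$$\big|\tilde{\mathbf b}^\top(I-\tilde\Gamma)^{-1}\tilde{\mathbf a}-\zeta_1\Phi(1)\big|\le(1+\epsilon)^2\,\mathbf b^\top(I-\Gamma-\epsilon Q)^{-1}\mathbf a-\Phi(1).\tag{10}$$

The monotonicity in Lemma 4(a) gives $Q\mathbf a\le\mathbf a$ and $Q\Gamma\le\Gamma$. Hence, with $z=(1-\epsilon)^{-1}$,
$$\mathbf b^\top(I-\Gamma-\epsilon Q)^{-1}\mathbf a=\sum_{p\ge0}\mathbf b^\top\big[(I-\epsilon Q)^{-1}\Gamma\big]^p(I-\epsilon Q)^{-1}\mathbf a\le z\,\Phi(z).$$
We have $\Phi(1)\ge L$. Since $\mathbf a_j$, $\mathbf b_j$ and $L\Gamma_{jk}$ are bounded by $E_{t-1}$, we also have $\Phi(e)\le L\exp(E_{t-1})$. The polynomial $\Phi$ has nonnegative coefficients, so Hölder's inequality yields
$$\frac{\Phi(z)}{\Phi(1)}\le\Big(\frac{\Phi(e)}{\Phi(1)}\Big)^{\log z}\le\exp(2\epsilon E_{t-1})\to1 .$$
The right side of (10) is thus $o(\Phi(1))$, uniformly in $\zeta$. Since $w_{t-1}\to0$ and $F_{t-1}\to0$, the lemma follows. ∎

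### B.3 Proof of Theorems 1 and 2 and Corollary 1

Lemma 1 for $t=2$, and Lemma 2 with (9) for $t\ge3$, give
$$F_t\big((1-\varepsilon)\|g\|\bar\eta_t\big)\to0,\qquad F_t\big((1+\varepsilon)\|g\|\bar\eta_t\big)\to\infty.\tag{11}$$
By Cauchy–Schwarz, $\langle g,w\rangle^2\le2\mathcal L_0\langle w,\Sigma w\rangle$. So $\mathcal R(w)\to\infty$ whenever $\langle w,e_1\rangle\to\infty$. Properties 1 and 2 of Definition 2 now follow from (11), the monotonicity of $F_t$, and Lemma 3.

The quadratic $\mathcal R(Fe_1)=\mathcal L_0-\|g\|F+F^2/(2\tau)$ attains its minimum $\mathcal L_*$ only at $F=\tau\|g\|$. By (11) and continuity, $F_t$ takes this value at some $\eta_\circ\sim\bar\eta_t$. By Lemma 3, the loss is at most $\mathcal L_0+o(1)$ on $[0,\eta_\circ]$, and equals $\mathcal L_*+o(1)$ at $\eta_\circ$. Thus $\eta_\circ\le\eta_B\le(1+\varepsilon)\bar\eta_t$ with probability tending to one.

At a minimizer on $[0,\eta_B]$ or on $[0,R\bar\eta_t]$, the loss is therefore at most $\mathcal L_*+o(1)$. Lemma 3 forces $F_t$ to be bounded there, and then shows that the loss equals $\mathcal R(F_te_1)+o(1)$. Hence $F_t\to\tau\|g\|$ at the minimizer. Together with (11), this proves property 3.

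The corollary follows by applying the uniform estimate of Lemma 3, at width $n'$, to the learning rate $\eta_n^{(t)}$. ∎

## C Proofs for Section 5

We first compare the true infinite-width dynamics with the frozen one. Regard $\xi_0,\dots,\xi_{t-1}$ as given vectors. Iterating the expansion of Lemma 5 writes $\langle w_t,\zeta\rangle$ as a sum of products of initial moments. In the operator model, each initial moment is a nonnegative integer times the inner product of its two end vectors. Therefore
$$w_t=\sum_{s<t}P_s\big((\langle\xi_i,\xi_j\rangle)_{i,j<t}\big)\,\xi_s,\tag{12}$$
where the polynomials $P_s$ have nonnegative coefficients and depend only on $L$ and $t$. The choice $\xi_s\equiv\theta e_1$ gives $F_t(\theta)e_1$.

Suppose that $\|\Sigma w_s\|\le\kappa\|g\|$ for all $s<t$, where $\kappa\le1/4$. Then $\|\xi_s-\theta e_1\|\le\kappa\theta$, so every $\langle\xi_i,\xi_j\rangle$ lies between $(1-2\kappa)^2\theta^2$ and $(1+2\kappa)^2\theta^2$. By (12),
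$$F_t\big((1-2\kappa)\theta\big)\le\langle w_t,e_1\rangle\le\|w_t\|\le F_t\big((1+2\kappa)\theta\big).\tag{13}$$

### C.1 Proof of Theorem 3

**Part 1.** Take $\kappa=\varepsilon/8$, and first let $t\ge3$. By induction on $s\le t-1$, (13) and (11) give
$$\|w_s\|\le F_{t-1}\big((1-\varepsilon/2)\|g\|\bar\eta_{t-1}\big)\to0 .$$
Hence (13) applies at step $t$, and $\langle w_t,e_1\rangle\ge F_t((1+\varepsilon/2)\|g\|\bar\eta_t)\to\infty$.

For $t=2$ we have $w_1=\eta Lg$, and the same argument applies when $\eta L\|\Sigma\|\le\kappa$. Otherwise $\theta\ge c/L$. We have $\xi_0=\theta e_1$ and $\langle\xi_1,e_1\rangle=\theta(1-\eta L/\tau)\ge\varepsilon\theta$. So (12) gives $\langle w_2,e_1\rangle\ge F_2(\varepsilon\theta)\to\infty$.

**Part 2.** Here $\Sigma g=g/\tau$, so $\tau g$ is a global minimizer of $\mathcal R$. By (12) and induction, every $w_s$ is parallel to $g$. For each $s\le t$, some $\eta\sim\bar\eta_s$ gives $w_s=\tau g$. This is immediate for $s=1$, and follows from (11), Lemma 3 and continuity for $s\ge2$. At this LR we have $\xi_s=0$, so the weights stop moving and $w_t=\tau g$. Finally, property 1 of Definition 2 excludes global minimizers below $(1-\varepsilon)\bar\eta_t$. ∎

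### C.2 Proof of Theorem 4

For $s\le T$, (13) gives $F_s(\theta/2)\le\|w_s\|\le F_s(2\theta)$. It therefore suffices to prove two statements about the frozen dynamics, for all $\sigma\le2$.

**(i) $H_s\le L^{1/5}$ for $s\le\log^*L+c/\sigma-C$.** Lemma 4(c) gives $N_{s+1}\le N_s+\sigma N_s^4e^{2N_s^3}$. Hence $N_s\le5$ for $s\le c/\sigma$. The same inequality shows that $Y_s=\max(N_s,5)^5$ satisfies $Y_{s+1}\le e^{Y_s}$. So $Y_s\le L$ for a further $\log^*L-C$ steps.

**(ii) $H_s\ge L$ for some $s\le\log^*L+C/\sigma$.** By (5) and Lemma 4(a),
$$\|a_\ell^+\|^2\ge\|a_\ell\|^2+2\theta\sum_{j\le\ell}u_jG_{\ell,j}\ge\|a_\ell\|^2+\theta F\ell^2 .$$
Put $I_s=\sigma\sum_{i<s}H_i$. Summing over steps and using the reflection, we obtain
$$\|a_\ell^{(s)}\|^2\ge1+(\ell/L)^2I_s,\qquad\|b_\ell^{(s)}\|^2\ge1+(1-\ell/L)^2I_s .$$
Since $u\ge\mathbf a$, (5) yields, for $L\ge3$,
$$H_{s+1}\ge H_s+\sigma(1+cI_s^2),\qquad I_{s+1}=I_s+\sigma H_s .$$

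After $2\lceil1/\sigma\rceil$ steps, both quantities are at least 1. If $I\ge4^j$ and $H\ge8^j$, then $\lceil C2^{-j}/\sigma\rceil$ further steps give $I\ge4^{j+1}$ and $H\ge8^{j+1}$. Thus $H\ge8^j$ within $C/\sigma+j$ steps. In particular, within $C/\sigma$ steps, $H$ exceeds both $\sigma^{-6}$ and any prescribed absolute constant.

From then on, as long as $H_s<L$, Lemma 4(b) gives
$$H_{s+1}\ge H_s^{-1/6}\exp\big(H_s^{5/12}/3\big)\ge\exp\big(3H_s^{1/3}\big).$$
So $H_s^{1/3}$ is at least exponentiated at each step, and $\log^*L$ further steps suffice. ∎

## D Technical Lemmas

A *walk* is a nearest-neighbor path whose two ends lie in $\{-1,L+1\}$ and whose other points, called *visits*, lie in $\{0,\dots,L\}$. Its moves carry the following factors:

- the move $\ell-1\to\ell$ carries $W_\ell$, for $1\le\ell\le L$;
- the move $L+1\to L$ carries $v$;
- the move $-1\to0$ carries $X\zeta$, for a vector $\zeta\in\mathbb R^d$ attached to that end;
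- a reversed move carries the transpose.

The *moment* $M(\omega)$ of a walk $\omega$ is the scalar product of these factors, multiplied from right to left. A *turn* is a visit at which the direction changes. If $\omega$ has $\rho$ turns, its *normalized moment* is $\widehat M(\omega)=L^{(1-\rho)/2}M(\omega)$.

**Lemma 5 (Cutting a walk).** *If $\omega$ has $\rho$ turns, then*
$$\widehat M^{(s+1)}(\omega)=\sum_Sc_S\,L^{-|S|}\prod_{i=0}^{|S|}\widehat M^{(s)}(\omega_{S,i}).$$
*Here $S$ ranges over the sets of moves that carry trained matrices, so at most $((\rho+1)L)^p/p!$ sets have size $p$. The constants $c_S\in(0,1]$ depend only on $\omega,S,L$. Each piece $\omega_{S,i}$ has at most $\rho+2$ turns, and its new ends at $-1$ carry $L^{3/2}\xi_s$.*

*Proof.* Substitute (1), and let $S$ be the set of moves at which the update is chosen. Replacing $W_j$ by $b_j(A_{j-1}\xi_s)^\top$ cuts the walk in two. The first piece is completed by descending from $j-1$ to $-1$. The second begins by descending from $L+1$ to $j$. A transposed factor is cut symmetrically.

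Each cut adds at most one turn on either side. So $p$ cuts give $p+1$ pieces with at most $\rho+2p$ turns in total. Normalizing the moments produces a factor of at most $L^{p/2}$, and rescaling $\xi_s$ produces $L^{-3p/2}$. ∎

We use Voiculescu's theorem [16] in the following form. For independent real $n\times n$ matrices $W_\ell$ with i.i.d. $\mathcal N(0,1/n)$ entries, and any word $P$ in these matrices and their transposes,
$$\mathbb E\,n^{-1}\operatorname{Tr}P(W)\to\langle\emptyset,P(U+D^\top)\,\emptyset\rangle .$$
Averaging over $X$ and $v$, it follows that the mean of each initial moment $M_n$ converges to its value $M_\infty$ in the operator model. The next lemma makes this quantitative in the depth.

**Lemma 6 (Concentration).** *Fix $\rho_0$ and an even integer $q$. Consider initial moments of walks with at most $\rho_0$ turns whose ends at $-1$ carry coordinate vectors. There is $C=C(\rho_0,q)$ such that, for $n\ge CL$,*
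$$|\widehat M_\infty|\le C,\qquad\|\widehat M_n-\widehat M_\infty\|_{L^q}\le C\sqrt{L/n}.$$
*If $n\ge L^{1+\gamma}$ and $L\to\infty$, then with probability tending to one all these differences are at most $L^{-\gamma/4}$.*

*Proof.* Let the walk have $N$ visits and $\rho$ turns. Each visit carries a summation index in $\{1,\dots,n\}$, and each of the $N+1$ moves carries a Gaussian entry of variance $1/n$. Regard $X$ and $v$ as layers $0$ and $L+1$.

Apply Wick's formula to $q$ copies of the walk, allowing also $q=1$ for now. A pairing matches moves within each layer, and identifies the corresponding visits. If it produces $c$ classes of visits, its weight is $n^{c-q(N+1)/2}$. Pairings that match different columns of $X$ have weight zero and are discarded.

*Counting pairings.* At a level with no turn, each visit has one move in the layer below and one in the layer above. The pairings of these two layers thus give two matchings of the same visits. Call the level a *switch* if these matchings differ.

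Each layer has a bounded number of moves. The pairing of a layer is determined by that of the previous layer, except across a switch or a level with a turn. So at most $C^{k+1}L^k$ pairings have exactly $k$ switches.

*First weight bound.* A class can be a singleton only at a turn, and each switch contains a class of size at least four. Hence $c\le qN/2+q\rho/2-k$. The weight is therefore at most $n^{k_0-k}$, where $k_0=q(\rho-1)/2$.

*Second weight bound.* Group together the copies that are linked by the pairing. For a group of $j$ copies, form the graph whose vertices are the classes and whose edges are the pairs of moves in layers $1,\dots,L$. This graph is connected and has $j(N-1)/2$ edges. It thus has at most $j(N-1)/2+1$ vertices, and the group has weight at most $n^{1-j}$.

*Fluctuations.* Only pairings with no isolated copy contribute to $\mathbb E(M_n-\mathbb EM_n)^q$. By the second bound, their weights are at most $n^{-q/2}$. For $n/L$ sufficiently large,
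$$\mathbb E(M_n-\mathbb EM_n)^q\le\sum_kC^{k+1}L^k\min\big(n^{-q/2},n^{k_0-k}\big)\le C'L^{q\rho/2}n^{-q/2}.$$

*The mean.* For $q=1$, every weight is a nonpositive integer power of $n$. The pairings of weight one sum to $M_\infty$ and have $k\le k_0$, so $M_\infty\le CL^{k_0}$. The others sum to at most
$$\sum_kC^{k+1}L^k\min\big(n^{-1},n^{k_0-k}\big)\le C'L^{k_0+1}/n .$$

Normalizing proves both bounds of the lemma. There are $O(L^{\rho_0})$ walks, so Markov's inequality with large $q$ and a union bound give the last assertion. ∎

By Lemma 5, $w_t$ is a polynomial in $\eta$ and finitely many initial moments. This polynomial is the same at every width and in the operator model. Lemma 6 at fixed $L$ therefore identifies the operator model of Appendix A.1 with the infinite-width limit of [1].
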